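# Projections that preserve infeasibility in the distance geometry problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random projection replaces the equations of a distance geometry problem, on $n$ vertices in dimension $K$, by a few linear combinations. We ask how many combinations keep an infeasible instance infeasible, when they may be chosen with full knowledge of the instance. For $n\ge K+2$ the worst case is exactly $Kn-K(K+1)/2+1$, and Gaussian projections achieve this number. For $K\ge2$ and $\eta>0$, more than $(1-\eta)Kn$ combinations can be necessary even if every placement has a constant error on a constant fraction of the edges, the constants depending on $K$ and $\eta$. For fixed $K\ge2$, linearly many are also necessary, with high probability, on random bipartite graphs of large constant degree with random lengths close to 1, although every placement is then wrong on 99% of the edges.

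## 1 Introduction

We study the limits of Random Projections (RP) as a way of shrinking the Distance Geometry Problem (DGP). Our lower bounds hold for every projection matrix, whether random or not.

A DGP instance consists of a dimension $K\ge1$ and a simple graph $G=(V,E,d)$ with $n$ vertices, $m$ edges and edge lengths $d_{ij}$. A *placement* is a point $x\in\mathbb R^{nK}$, and its *error* on the edge $\{i,j\}$ is $\big|\,\|x_i-x_j\|_2-d_{ij}\big|$. Define $f(x),b\in\mathbb R^m$ by $f(x)_{ij}=\|x_i-x_j\|_2^2$ and $b_{ij}=d_{ij}^2$. The instance is *feasible* if it has a *realization*, that is, a solution of

$$f(x)=b. \tag{1}$$

We assume $n\ge K+2$ throughout, and write $r=Kn-K(K+1)/2$.

Liberti, Manca and Poirion [8] proposed to replace Eq. (1) by the *projected system*

$$T\,(f(x)-b)=0, \tag{2}$$

where $T$ is a random $k\times m$ matrix. Their slack formulation $\mathsf P$ minimizes $\|f(x)-b\|_1$, and its projection $T\mathsf P$ minimizes $\|T(f(x)-b)\|_1$. They prove an error bound for feasible instances. Infeasible instances fall outside the conic duality on which they rely, and are treated heuristically.

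For an infeasible instance, let $\kappa$ be the least number of rows of a real matrix $T$ for which Eq. (2) has no solution. With fewer than $\kappa$ rows, $T\mathsf P$ has optimal value zero whatever the distribution or sparsity of $T$, even if $T$ is tailored to the instance. We prove three results.

- For all $K\ge1$ and $n\ge K+2$, the maximum of $\kappa$ is exactly $r+1$. It is attained on the usual graph model of a protein backbone with one long-range distance (Sect. 2).
- For $K\ge2$ and $\eta>0$, there are arbitrarily large instances with $\kappa>(1-\eta)Kn$ that are far from feasible, in the sense stated in the abstract (Sect. 3).
- For fixed $K\ge2$, random bipartite instances with large constant degree and nearly unit lengths have $\kappa=\Theta(n)$ with high probability (Sect. 4).

### 1.1 Earlier results about the DGP

The DGP is **NP**-hard [16]. Hendrickson [6] showed that a generic placement which is determined up to congruence by its edge lengths needs at least $r+1$ edges. Gortler, Healy and Thurston [5] studied this uniqueness by means of degrees modulo 2, using the fact that the flat placements have codimension at least two. We borrow this idea in Theorem 1.

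The description of backbone realizations by reflections, used in Sect. 2.1, is known [9]. Expanders are a familiar means of making gadget constructions robust [12], and play this role in Sect. 3. In Sect. 4 we treat concentrated and spread vectors separately, as is done in random matrix theory [15].

### 1.2 Earlier results about projected constraints

RPs preserve the infeasibility of linear and conic programs under suitable separation assumptions [17, 10]. For a linear program in standard form, one well chosen row is enough by Farkas' lemma. Choosing several aggregated constraints optimally is the subject of generalized surrogate duality [4, 11].

For the DGP, convexity gives $\kappa=1$ whenever the Semidefinite Programming (SDP) relaxation is infeasible. Otherwise, the rank bound of Barvinok [1] and Pataki [13] gives $\kappa\ge(K+1)(K+2)/2$. This equals $r+1$ when $n=K+2$, but it does not grow with $n$, and we know of no earlier lower bound on $\kappa$ that does. Barvinok and Rudelson [2] give a spectral condition for a quadratic system to be solvable. It cannot cover every $T$, since it fails as soon as a row of $T$ selects a single edge.

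## 2 Counting the constraints exactly

Let $\Sigma_j$ be the manifold of positive semidefinite matrices of order $n-1$ and rank $j$. Its dimension is $j(n-1)-j(j-1)/2$, so

$$\dim\Sigma_K=r,\qquad \dim\Sigma_j\le r-(n-K)\le r-2\quad\text{for }j<K. \tag{3}$$

The set $\Sigma=\bigcup_{j\le K}\Sigma_j$ is closed, and $\Sigma_K$ is open in $\Sigma$. The Gram matrix $X\in\Sigma$ of the vectors $x_i-x_n$ determines $x$ up to congruence, and $f(x)=AX$ for a linear map $A$. The feasible vectors $b$ therefore form the cone $M=A\Sigma\subset\mathbb R^m_+$.

The upper bound is a standard dimension count.

**Proposition 1.** *Fix an instance and $k\ge r+1$. For almost every $T$, Eq. (1) and Eq. (2) have the same solutions. In particular, every infeasible instance has $\kappa\le r+1$.*

*Proof.* For $j\le K$, the pairs $(X,T)$ with $X\in\Sigma_j$, $AX\ne b$ and $T(AX-b)=0$ form a vector bundle of rank $k(m-1)$ over an open subset of $\Sigma_j$. Its dimension is at most $r+km-k<km$. The matrices $T$ occurring in such pairs thus form a null set. □

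Now let $G$ be connected. Bounded edge lengths then force a bounded Gram matrix, so $A$ is proper on $\Sigma$ and $M$ is closed. The complement of $\mathbb R^m_+$ is connected and misses $M$. Hence all connected components of $\mathbb R^m\setminus M$ but one are contained in $\mathbb R^m_+$. We call these components *holes*.

**Lemma 1.** *If $b$ lies in a hole, then every line through $b$ meets $M$, and $\kappa=m$.*

*Proof.* Every line leaves $\mathbb R^m_+$. A line through $b$ therefore meets the boundary of the hole, which lies in $M$. If $T$ has fewer than $m$ rows, take $z\in\ker T\setminus\{0\}$. Then $f(x)=b+tz$ for some $x$ and $t$, and this $x$ solves Eq. (2). The identity matrix gives $\kappa\le m$. □

The next result shows where holes can be found.

**Theorem 1.** *Let $G$ have $m=r+1$ edges. Let $p$ be a placement that affinely spans $\mathbb R^K$, is the only realization of $b_0=f(p)$ up to congruence, and has a Jacobian $f'(p)$ of rank $r$. For every $v$ outside the image of $f'(p)$, there are $\sigma\in\{-1,1\}$ and $t_0>0$ such that $b_0+\sigma tv$ lies in a hole whenever $0<t\le t_0$. These instances are infeasible and have $\kappa=r+1$.*

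*Proof.* Uniqueness implies that $G$ is connected, and that the Gram matrix $X_0\in\Sigma_K$ of $p$ is the only preimage of $b_0$ in $\Sigma$. By properness, every $X\in\Sigma$ with $AX$ close to $b_0$ is close to $X_0$.

The image under $A$ of the tangent space of $\Sigma_K$ at $X_0$ contains the image of $f'(p)$, and so equals it by Eq. (3). Hence
$$(t,X)\mapsto AX-b_0-tv$$
is a local diffeomorphism from $\mathbb R\times\Sigma_K$ to $\mathbb R^m$ at $(0,X_0)$. It follows that, for some $t_0>0$, the segment $\{b_0+tv:|t|\le t_0\}$ meets $M$ only at $b_0$. We show that its two halves lie in different components of $\mathbb R^m\setminus M$. One of these components must then be a hole.

Suppose they lie in the same component. Then there is a smooth loop $h:S^1\to\mathbb R^m$ that runs along the segment at constant speed on one arc, and avoids $M$ elsewhere. Extend $h$ smoothly to the closed disc $\mathbb D$, and consider the proper map
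$$\Phi:\mathbb D\times\Sigma\to\mathbb R^m,\qquad \Phi(u,X)=AX-h(u).$$
Its restriction to $S^1\times\Sigma$ has a single zero, at which it is a local diffeomorphism. By properness, every $y$ close to $0$ has exactly one preimage in $S^1\times\Sigma$.

For $j<K$, Eq. (3) gives $\dim(\mathbb D\times\Sigma_j)\le r<m$, so $\Phi(\mathbb D\times\Sigma_j)$ is a null set. By Sard's theorem, we can choose $y$ close to $0$, outside these null sets, and a regular value of $\Phi$ both on $\mathbb D\times\Sigma_K$ and on its boundary. Then $\Phi^{-1}(y)$ is a compact manifold of dimension $2+r-m=1$ with exactly one boundary point. This is impossible, since a compact 1-manifold has an even number of boundary points. □

### 2.1 Backbone instances

The *closed backbone* $B_n$ has vertices $1,\dots,n$, all the edges $\{i,j\}$ with $0<j-i\le K$, and the *closing edge* $\{1,n\}$. It has $r+1$ edges, and its degrees are at most $2K$.

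**Corollary 1.** *For almost every placement $p$ of $B_n$, either every sufficiently small lengthening or every sufficiently small shortening of the closing edge gives an instance in a hole. Consequently, for all $K\ge1$ and $n\ge K+2$, the maximum of $\kappa$ over infeasible instances is $r+1$.*

*Proof.* We check the hypotheses of Theorem 1. We may assume that any $K+1$ points of $p$ are affinely independent.

Suppose the rows of $f'(p)$ other than that of the closing edge were dependent, and let $j$ be the largest vertex involved in a dependence. We would obtain a dependence among the at most $K$ vectors $p_j-p_i$ with $j-K\le i<j$, which is excluded. So these $r$ rows are independent. By Eq. (3), $f'(p)$ has rank exactly $r$, and the coordinate vector $v$ of the closing edge is outside its image.

For uniqueness, let $R_i$ be the reflection in the hyperplane through $p_i,\dots,p_{i+K-1}$, for $2\le i\le n-K$. Let $x$ realize $f(p)$. After a congruence, $x_j=p_j$ for $j\le K+1$. If an isometry $g$ satisfies $x_j=gp_j$ for $i\le j<i+K$, then so does $gR_i$, and $x_{i+K}$ equals $gp_{i+K}$ or $gR_ip_{i+K}$. By induction, either $x=p$, or $x_n=gp_n$ for a nonempty product $g=R_{i_1}\cdots R_{i_l}$ with $i_1<\dots<i_l$. In the second case the closing edge gives
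$$\|p_1-gp_n\|_2^2=\|p_1-p_n\|_2^2 .$$
This is a rational equation in $p$. Since $g$ depends on neither $p_1$ nor $p_n$, the equation holds identically only if $g$ is always the identity. But moving $p_{i_1}$ changes $R_{i_1}$ and no other factor. So each of these finitely many equations holds only on a null set.

The last claim follows from Lemma 1 and Proposition 1. □

The two sides of $M$ can behave very differently. Take $K=1$ and a cycle with $n-1$ unit edges and a closing edge of length $\ell$. For $\ell>n-1$ the SDP relaxation is infeasible, so $\kappa=1$. Theorem 1, applied to $p_i=i$, must then give a hole on the other side. No instance with $n-3<\ell<n-1$ is feasible, so all of them lie in this hole and have $\kappa=n$.

## 3 Projecting instances that are far from feasible

The instances of Corollary 1 become feasible when one edge is removed. One might hope that gross infeasibility is cheaper to preserve. We show that the leading term $Kn$ persists.

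**Theorem 2.** *Let $K\ge2$ and $\eta\in(0,1)$. There are $\epsilon>0$ and arbitrarily large instances, with bounded degrees and with lengths in a fixed finite set of positive numbers, such that:*

*(a) every placement has error at least $\epsilon$ on at least $\epsilon m$ edges;*

*(b) Eq. (2) has a solution for every $T$ with at most $(1-\eta)Kn$ rows.*

We use many backbones that have been cut open. A much smaller linkage demands that some fixed fraction of them close up. None can do so with its true lengths, but moving within $\ker T$ closes enough of them.

*Proof.* We describe the instance in four steps.

*Chains.* Let $n_0\ge K+2$, to be fixed later, and $r_0=Kn_0-K(K+1)/2$. Let $M_0$ be the cone of feasible vectors of $B_{n_0}$. By Corollary 1 it has a hole $\Omega$. Holes are invariant under positive scaling, so we can fix $b^0\in\Omega$ with entries summing to $n_0^{-2}$.

A *chain* is obtained from $B_{n_0}$ by replacing the closing edge with $\{1',n_0\}$, where $1'$ is a new vertex. Its *ends* are $1$ and $1'$, and its squared lengths are $b^0$. If these are replaced by a vector $y$ with the same sum, the following hold.

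- (C1) The chain has a realization with coinciding ends if and only if $y\in M_0$.
- (C2) If $y\in\Omega$, the chain has a realization whose ends are at distance at most 1.

Property (C1) is immediate. For (C2), apply Lemma 1 to the line through $y$ along the coordinate of the closing edge. It shows that all the other edges can be realized, and we then add the leaf $1'$. The ends are joined by a path of $n_0$ edges, each of length at most $1/n_0$.

*Flows.* There are a constant $\chi>0$ and arbitrarily large 3-regular graphs $H$, on $N$ nodes, in which every node set $U$ has at least $\chi\min(|U|,N-|U|)$ edges to its complement [7]. Let $C=\lceil 2/(\chi\eta)\rceil$.

If $|S|\ge\eta N/2$ and $U$ is disjoint from $S$, then at least $\chi\eta|U|/2\ge|U|/C$ edges leave $U$. By the max-flow min-cut theorem, each such $S$ admits an integer flow, of at most $C$ per edge, with net outflow 1 at every node outside $S$.

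*Blocks.* Each node of $H$ gets a *flag* bit and, for each of its three edges, $C$ outgoing and $C$ incoming bits. We impose the condition
$$\text{flag}=1\quad\text{or}\quad\#\{\text{outgoing ones}\}-\#\{\text{incoming ones}\}=1. \tag{4}$$
The standard reduction from satisfiability to 3-colouring [3] gives a connected graph $\Gamma$, containing a triangle $o_0,o_1,o_2$ and a vertex for each bit, with the following property. The proper 3-colourings in which each $o_i$ has colour $i$ induce on the bit vertices exactly the 0/1 strings satisfying Eq. (4). We call $o_0$ the *root*.

Give every edge of $\Gamma$ length 2. Fix an equilateral triangle of side 2 centred at the origin of $\mathbb R^2\times\{0\}$, and $K-1$ affinely independent points of $\{0\}\times\mathbb R^{K-2}$. Add a vertex for each of these points. Join the new vertices to one another at their actual distances, and to every vertex of $\Gamma$ at their distance from the corners of the triangle.

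In any realization, up to congruence, $\Gamma$ lies on the circumcircle, with adjacent vertices $120^\circ$ apart. Being connected, $\Gamma$ lies on the corners of a single equilateral triangle, and is thereby properly coloured. Conversely, every proper colouring gives a realization. A bit vertex is at distance 0 or 2 from the root according as its value is 0 or 1.

To complete the *block* of the node, add a chain, and join each of its ends to the root and to the flag by edges of length 1. If the flag is 1, both ends must lie at the midpoint of the root and the flag. If it is 0, these four edges allow the ends to be any two points of the unit sphere around the root.

*Ties.* To *tie* two vertices, add a new edge of length 2 with new endpoints, and join both endpoints to both vertices by edges of length 1. This is realizable exactly when the two vertices coincide. For every edge of $H$, tie the two roots, and tie each outgoing bit to the corresponding incoming bit of the other block.

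The instance has $n\le N(n_0+c_1)$ vertices, where $c_1$ depends only on $K$ and $\eta$. We now fix $n_0$ so large that
$$(1-\eta)K(n_0+c_1)\le(1-\eta/2)\,r_0. \tag{5}$$
The degrees are bounded, the set of lengths is independent of $N$, and $m=O(N)$.

*Proof of (a).* In an arbitrary placement, read a bit as 1 if its distance from the root of its block exceeds 1, and as 0 otherwise. The *piece* of a node $a$ consists of its block, the three neighbouring blocks, and the ties at $a$.

In a realization of this piece, the flag of $a$ is 0, by (C1) and $b^0\notin M_0$. Hence the second alternative of Eq. (4) holds at $a$, and tied bits agree. Pieces are connected and come in finitely many types. By compactness, there is $\epsilon_0>0$, independent of $N$, such that these two conclusions still hold when all errors in the piece are below $\epsilon_0$. Call $a$ *good* if its errors are that small, and *bad* otherwise.

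Let each outgoing one carry a unit of flow along its edge of $H$. The net outflows sum to zero. They equal 1 at good nodes and are at least $-3C$ at bad nodes. So at least $N/(3C+1)$ nodes are bad. Each edge of the instance lies in at most four pieces, so at least $N/(12C+4)$ edges have error at least $\epsilon_0$. Since $m=O(N)$, this proves (a).

*Proof of (b).* Let $W$ be the space of vectors in $\ker T$ that vanish outside the chains and sum to zero on each chain. By Eq. (5),
$$\dim W\ge Nr_0-k\ge\eta Nr_0/2 .$$
Write $y^a$ for the restriction of $y\in\mathbb R^m$ to the chain of node $a$. We maintain a point $y\in b+W$ and a node set $S$, such that $y^a\in M_0$ for $a\in S$ and $y^a\in\Omega$ for $a\notin S$. Initially $y=b$ and $S$ is empty.

Suppose $|S|<\eta N/2$. Vanishing on one chain imposes at most $r_0$ conditions on $W$, so some nonzero $z\in W$ vanishes on all the chains of $S$. This $z$ has a negative entry, and $\Omega$ lies in the nonnegative orthant. There is therefore a first $t>0$ at which $y^a+tz^a\notin\Omega$ for some $a\notin S$. Every such vector lies on the boundary of $\Omega$, and so in $M_0$. Replace $y$ by $y+tz$ and add all these nodes to $S$. Repeating this step, we reach $|S|\ge\eta N/2$.

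Encode in the bits a flow with net outflow 1 outside $S$, and set the flags to 1 exactly on $S$. Then Eq. (4) holds at every node. Realize all the copies of $\Gamma$ on the same triangle, with the same corner for each colour, so that all ties can be realized. Attach the chains with squared lengths $y^a$, using (C1) for $a\in S$ and (C2) for $a\notin S$. In the latter case we use that, for $K\ge2$, the unit sphere has chords of every length in $[0,2]$.

The resulting placement satisfies $f(x)=y$. Since $y-b\in\ker T$, it solves Eq. (2). □

Some loss $\eta$ is unavoidable under (a). Deleting the $\lceil\epsilon n/2\rceil-1$ vertices of smallest degree removes fewer than $\epsilon m$ edges, so it leaves an infeasible instance. For large $n$, Proposition 1 then gives $\kappa\le(1-\epsilon/2)Kn+K$.

## 4 Projecting random instances

RPs are meant for systems with many more equations than unknowns. We now show that a linear lower bound holds in that regime too, for most instances of a simple model.

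For even $n$, let $\mathcal G(n,D,\alpha)$ be the following random instance. Its graph is the union of $D$ independent uniform perfect matchings between two sets $V_1,V_2$ of size $n/2$, with parallel edges merged. Its squared lengths are independent and uniform in $[1-\alpha,1+\alpha]$.

We begin with a deterministic statement. For $D\ge2$, put
$$\phi=\frac{\pi}{2D^2},\qquad \mu=\frac{\cos\phi}{1+\cos\phi},\qquad \delta=\frac13\Big(\frac12-\mu\Big)>0 .$$
Call a graph *$\gamma$-sparse* if every set $F$ of at most $\gamma m$ edges satisfies $|F|\le(1+\delta)|V(F)|$, where $V(F)$ is the set of endpoints of $F$.

**Proposition 2.** *For $D\ge2$ and $\gamma\in(0,1]$ there are $\alpha\in(0,1)$ and $c>0$ with the following property. If $G$ is bipartite and $\gamma$-sparse, with degrees at most $D$, and $\|b-\mathbf 1\|_\infty\le\alpha$, then Eq. (2) has a solution in the plane for every $T$ with at most $cm$ rows.*

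*Proof.* Let $u$ range over the side $V_1$ and $v$ over the side $V_2$. Placing every $u$ at the origin, and every $v$ at an arbitrary unit vector $s_v\in\mathbb R^2$, realizes the all-ones vector $\mathbf 1$. We choose the $s_v$ to suit $T$, and then perturb this placement.

For $w\in\mathbb R^m$, define the seminorm
$$\nu(w)=\sum_{u}\Big\|\sum_{v}w_{uv}s_v\Big\|_2+\sum_v\Big|\sum_u w_{uv}\Big|\ \le\ 2\|w\|_1 ,$$
where the inner sums run over neighbours. Let $\lambda=\gamma\delta\sin(\phi/2)/(8D^3)$. We first show that the $s_v$ can be chosen so that
$$\nu(w)\ge\lambda\|w\|_1\quad\text{for all }w\text{ in the row space of }T. \tag{6}$$

Greedily assign colours $j(v)\in\{0,\dots,D^2-1\}$, so that vertices with a common neighbour have different colours. Let $s_v$ have angle $(2j(v)+\beta_v)\phi$, where the $\beta_v$ are independent fair bits. Distinct neighbours $v,v'$ of a vertex $u$ then always satisfy $|\langle s_v,s_{v'}\rangle|\le\cos\phi$.

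Fix $w$ with $\|w\|_1=1$. For a vertex $i$, let $\nu_i$ be its term in $\nu(w)$. Let $a_i$ and $t_i$ be the sum and the maximum of $|w_e|$ over the edges at $i$, both being zero if $i$ is isolated. Taking the inner product of $\sum_{v'}w_{uv'}s_{v'}$ with $s_v$ gives
$$|w_{uv}|\le\nu_u+(a_u-|w_{uv}|)\cos\phi ,$$
so $t_u\le\nu_u+\mu a_u$. Likewise $|w_{uv}|\le\nu_v+a_v-|w_{uv}|$, so $t_v\le\nu_v+a_v/2$. Summing over all vertices,
$$\sum_i t_i\le\nu(w)+1-3\delta. \tag{7}$$
Let $F=\{e:|w_e|\ge\delta/m\}$, so that $\sum_{e\in F}|w_e|\ge1-\delta$. There are two cases.

Suppose $|F|\le\gamma m$. For $t>0$, sparsity gives
$$|\{e\in F:|w_e|>t\}|\le(1+\delta)\,|\{i:t_i>t\}| .$$
Integrating over $t$ and using Eq. (7),
$$1-\delta\le(1+\delta)\big(\nu(w)+1-3\delta\big)\le2\nu(w)+1-2\delta .$$
Hence $\nu(w)\ge\delta/2\ge2\lambda$, for every choice of the bits.

Suppose $|F|>\gamma m$. Then $F$ meets at least $\gamma m/D$ vertices of $V_1$. Among them we can greedily select $l\ge\gamma m/D^3$ with disjoint neighbourhoods. If $u$ is selected and $\{u,v\}\in F$, flipping $\beta_v$ moves the vector $\sum_{v'}w_{uv'}s_{v'}$ by at least $2(\delta/m)\sin(\phi/2)$. So $\nu_u\ge(\delta/m)\sin(\phi/2)$ with probability at least $1/2$.

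These $l$ events are independent. By Hoeffding's inequality, at least $l/4$ of them occur, except with probability $\exp(-l/8)$. Hence $\nu(w)\ge2\lambda$, except with probability at most $\exp(-\gamma m/(8D^3))$.

In the $\ell_1$ norm, the unit sphere of the row space has a $(\lambda/2)$-net with at most $(1+4/\lambda)^k$ points. Put $c=\gamma/(16D^3\ln(1+4/\lambda))$. For $k\le cm$, the union bound gives a choice of bits with $\nu\ge2\lambda$ on the whole net. Since $\nu$ is 2-Lipschitz, Eq. (6) follows.

We now perturb the placement. For $y=(\xi,\rho)$, put $x_u=\xi_u\in\mathbb R^2$ and $x_v=(1+\rho_v)s_v$. Then $f(x)=\mathbf 1+2Jy+Q(y)$, where
$$(Jy)_{uv}=\rho_v-\langle\xi_u,s_v\rangle,\qquad Q(y)_{uv}=\|\rho_vs_v-\xi_u\|_2^2 .$$
Let $Y$ be the set of $y$ with all $\|\xi_u\|_2\le1$ and all $|\rho_v|\le1$. We have $\max_{y\in Y}\langle w,Jy\rangle=\nu(w)$. Comparing support functions, Eq. (6) therefore gives
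$$T\,[-\lambda,\lambda]^m\subset TJY. \tag{8}$$

Put $\tau=\lambda/4$ and $\alpha=\lambda^2/4$. For $y\in\tau Y$,
$$\|b-\mathbf 1-Q(y)\|_\infty\le\alpha+4\tau^2=2\tau\lambda .$$
By Eq. (8), the convex set
$$Z(y)=\{y'\in\tau Y:\ 2TJy'=T(b-\mathbf 1-Q(y))\}$$
is nonempty. The correspondence $Z$ has a closed graph, so Kakutani's fixed point theorem gives $y\in Z(y)$. The associated placement solves Eq. (2). □

**Theorem 3.** *Let $K\ge2$ and $\eta\in(0,1)$. For every sufficiently large constant $D$ there are $\alpha,\epsilon,c>0$ such that, with probability tending to 1 as $n\to\infty$, the instance $\mathcal G(n,D,\alpha)$ satisfies:*

*(a) every placement in $\mathbb R^K$ has error at least $\epsilon$ on at least $(1-\eta)m$ edges;*

*(b) for every $T$ with at most $cn$ rows, Eq. (2) has a solution, which can be taken in a plane.*

*Proof.* Assume $D\ge4K$. The expected number of pairs of parallel edges is $\binom D2$, so $Dn/4\le m\le Dn/2$ with probability tending to 1.

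We first prove sparsity. If the graph is not $\gamma$-sparse, then some $t\le\gamma Dn/2$ vertices span at least $j=\lceil(1+\delta)t\rceil$ edges. For small $\gamma$ we have $j\le n/4$ and $12Dt\le n$. Any $j$ given pairs are then all edges with probability at most $D^j(n/2-j)^{-j}\le(4D/n)^j$. So the probability of failure for a given $t$ is at most
$$\binom nt\binom{t^2}{j}\Big(\frac{4D}{n}\Big)^j\le\Big(\frac{3n}{t}\Big)^t\Big(\frac{12Dt}{n}\Big)^{(1+\delta)t}=\big(C_D\,(t/n)^\delta\big)^t,$$
where $C_D$ depends only on $D$. Choose $\gamma=\gamma(D)$ so that this is at most $2^{-t}$ throughout the range of $t$. Each term tends to 0, so by dominated convergence their sum does too. Proposition 2 now supplies $\alpha$ and $c$, and (b) follows because $m\ge n$.

For (a), we use Warren's bound [18] in the form of [14]. For $L\ge L'$, any $L$ quadratic polynomials in $L'$ real variables have at most $(C_0L/L')^{L'}$ sign patterns in $\{-,0,+\}^L$, where $C_0$ is universal.

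Fix the graph, and an integer $q$ with $(3/q)^\eta\le1/4$. Divide $[1-\alpha,1+\alpha]$ into $q$ intervals of length $\epsilon'=2\alpha/q$, with endpoints $g_0,\dots,g_q$. The $(q+1)m$ polynomials $f(x)_e-g_j$ have at most $(C_0qD)^{Kn}$ sign patterns.

A sign pattern confines each $f(x)_e$ to one of the intervals or to one of the two outer half-lines. Given the pattern, the inequality $|f(x)_e-b_e|\le\epsilon'$ confines $b_e$ to a set of probability at most $3/q$. The probability that some $x$ satisfies this inequality on at least $\eta m$ edges is therefore at most
$$(C_0qD)^{Kn}\,2^m\,(3/q)^{\eta m}\le(C_0qD)^{Kn}\,2^{-Dn/4}.$$
This bound does not involve $\alpha$, and tends to 0 once $D$ is large in terms of $K$ and $\eta$.

Finally, all lengths are at most $\sqrt2$, so an error below $\epsilon'/4$ on $e$ implies $|f(x)_e-b_e|\le\epsilon'$. Thus (a) holds with $\epsilon=\epsilon'/4$. □

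The restriction $K\ge2$ is necessary here. These graphs contain a cycle of length $O(\log n)$, which is almost surely infeasible on the line, so $\kappa=O(\log n)$ for $K=1$.

## 5 Assessment

Table 1 collects the bounds. In every case a Gaussian matrix with $r+1$ rows almost surely preserves infeasibility, by Proposition 1.

| Instances | Dimension | Edges wrong in every placement | $\kappa$ |
|---|---|---|---|
| Backbones (Corollary 1) | $K\ge1$ | at least one | $Kn-K(K+1)/2+1$ |
| Linked chains (Theorem 2) | $K\ge2$ | at least $\epsilon m$ | $>(1-\eta)Kn$ |
| Random bipartite (Theorem 3) | $K\ge2$ | at least $(1-\eta)m$ | $\Theta(n)$ |

Table 1: Rows needed to preserve infeasibility. The last line holds with probability tending to 1.

As regards the worst-case number of rows needed to preserve infeasibility, Gaussian projections are therefore optimal: knowing the instance does not save a single row. On the instances of Theorems 2 and 3, $\mathsf P$ has optimal value $\Omega(m)$, while $T\mathsf P$ has optimal value zero for every $T$ with $o(n)$ rows. So, for $K\ge2$, no projection of sublinear size approximates the slack formulation on all instances, either within a multiplicative factor or within an additive $o(m)$.

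These results concern the projected system as a substitute for the original one. They do not bear on its use in [8] to produce starting points for a local solver. We have not optimized the constants in Theorems 2 and 3, and we do not know whether Theorem 2 holds for $K=1$.
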